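# $k$-means-$C'$ as an approximation of Gaussian mixture models: sharp error rates without cluster separation

Claude

*Autonomous unpublished manuscript*

## Abstract

Lücke and Forster identified $k$-means, and its generalization $k$-means-$C'$ with $C'$ clusters per data point, as truncated variational EM for isotropic Gaussian mixture models (GMMs). Their free energy bound becomes tight for well separated clusters. We determine how tight it is on arbitrary data. Consider the largest difference between the maximal log-likelihood and the maximal free energy, over all data sets in $\mathbb R^D$ and all numbers $C$ of clusters. If the mixing proportions are learned, this difference has exact order $C'^{-(D+1)/(D-1)}$ for every $D\ge2$, and it decays exponentially in $C'$, and no faster, for $D=1$. Three results complement these rates: (A) a local search achieves the same guarantee relative to any initial GMM; (B) with equal proportions the largest difference is exactly $\log(C/C')$, so learning the proportions is necessary; and (C) at optimal solutions of standard $k$-means on $N$ points, the variational gap is at most $\frac{D}{D+2}\log(C\log N)+O(1)$, with optimal coefficient.

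## 1. Introduction

A clustering algorithm can associate a data point with one cluster, with all clusters, or with a few. The first choice gives $k$-means, the second gives expectation maximization (EM) for GMMs, and the third gives truncated variational EM. We ask how many clusters per point are needed to reproduce the GMM objective to a given accuracy.

*$k$-means.* Let $y^{(1)},\dots,y^{(N)}\in\mathbb R^D$ be data containing more than $C$ distinct points. We write $\mathbb E$ for the average over the data and $\mathbb P$ for the fraction of the data in a set. The $k$-means objective for centers $\mu_{1:C}$ is $\mathcal J=N\,\mathbb E\min_c\|y-\mu_c\|^2$.

*GMM.* An isotropic GMM with parameters $\Theta=(\pi_{1:C},\mu_{1:C},\sigma^2)$ has joints, density and log-likelihood

$$p(c,y)=\pi_c\,\mathcal N(y;\mu_c,\sigma^2I),\qquad p(y)=\sum_c p(c,y),\qquad \mathcal L(\Theta)=\mathbb E\log p(y).$$

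Its responsibilities are $r_c(y)=p(c,y)/p(y)$. The proportions are either *equal* ($\pi_c=1/C$) or *learned* (any probability vector).

*Truncation.* Let $f(y)$ be the sum of the $C'$ largest joints at $y$. After an exact truncated E-step, the free energy and its gap are

$$\mathcal F(\Theta)=\mathbb E\log f(y),\qquad \mathcal G(\Theta)=\mathcal L(\Theta)-\mathcal F(\Theta)\ge0. \tag{1}$$

The gap is the mean Kullback–Leibler divergence between the truncated and the full posteriors. We denote the suprema over $\Theta$ by $\mathcal L^*$ and $\mathcal F^*$.

**Related Work and Contribution.** Lücke and Forster (2019) showed, building on Lücke (2016), that $k$-means-$C'$ increases $\mathcal F$, and that it is Lloyd's algorithm for equal proportions and $C'=1$. Their Proposition 3 gives a formula for $\mathcal G$ in this case and shows that it vanishes in the limit of well separated clusters. Their Supplement C extends the selection rule to learned proportions.

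Sparse E-steps go back to Neal and Hinton (1998). Truncation with $C'\ll C$ now underlies very large GMMs (Forster and Lücke, 2018; Hirschberger et al., 2022; Salwig et al., 2025). The general bound available for its error is the elementary $\mathcal G\le\log(C/C')$. For $C'=1$ this bound appears in Serov et al. (2026, Prop. 2.5), who also quantify the bias of hard assignments in terms of separation.

With learned proportions, the case $C'=1$ is classification EM (Celeux and Govaert, 1992), or entropy-constrained quantization. The cost of a single assignment can then be bounded by dithering (Ziv, 1985) or by functional representation (Li and El Gamal, 2018; Li, 2026). Those bounds are constant or logarithmic overheads. We know of no earlier bound that tends to zero with $C'$ uniformly in $C$ and the data.

We prove such a bound, together with a matching lower bound (Theorem 1). It replaces the separation condition of Lücke and Forster by a rate that holds for every data set.

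Three known ideas enter the proofs. The first is local moment matching (Ghosal and van der Vaart, 2001; Zhang, 2009; Saha and Guntuboyina, 2020), which we extend to a one-sided multiplicative bound on all of $\mathbb R^D$. The second is the relocation of clusters, as in split-and-merge EM (Ueda et al., 2000) and local search for $k$-means (Kanungo et al., 2004). The third, used for the lower bound on the line, is the rank argument for trigonometric moment matrices of Ma et al. (2024).

## 2. Truncated free energies and standard $k$-means

Throughout, $K$ is a positive constant that depends only on $D$ and may change from line to line. "Large" means larger than such a constant.

By Jensen's inequality, every distribution $q$ on at most $C'$ clusters satisfies

$$\log f(y)\ge\sum_c q_c\log\frac{p(c,y)}{q_c}. \tag{2}$$

Equality holds for the truncated responsibilities $q_c(y)$, which are the $C'$ largest joints divided by $f(y)$.

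Both $\mathcal L$ and $\mathcal F$ attain their suprema. Indeed, projecting the centers onto the convex hull of the data decreases no joint, and both functions tend to $-\infty$ uniformly as $\sigma\to0$ or $\sigma\to\infty$. By (2), a maximizer of $\mathcal F$ with learned proportions satisfies the M-step equations

$$\pi_c=\mathbb E\,q_c(y),\qquad \pi_c\mu_c=\mathbb E\,q_c(y)y,\qquad D\sigma^2=\mathbb E\sum_c q_c(y)\|y-\mu_c\|^2. \tag{3}$$

We begin with what can be said for equal proportions.

**Proposition 1.** For equal proportions, every $D\ge1$ and all $1\le C'\le C$, the supremum of $\mathcal L^*-\mathcal F^*$ over data sets is $\log(C/C')$.

**Proof.** The upper bound follows from $f\ge(C'/C)p$. For the lower bound, place a fraction $4^{-j}$ of the data at $2^je_1$, for $j=1,\dots,n$, and the rest at the origin. Then $\mathbb E\|y\|^2=n$. Putting all centers at the origin gives $\mathcal L^*\ge-\frac D2\log(2\pi e\,n/D)$.

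For any center $\mu$, write $t_j=2^{-j}\|\mu\|$. Then

$$\mathbb E\big(\|y\|^2-\|y-\mu\|^2\big)_+\le\sum_{j:\,t_j<2}2t_j\le8.$$

Hence $\mathcal J/N\ge n-8C$ for all centers, and

$$\mathcal F^*\le\log(C'/C)-\tfrac D2\log\big(2\pi e(n-8C)/D\big).$$

Let $n\to\infty$. □

The gap at an optimal $k$-means solution is smaller than this worst case.

**Proposition 2.** Take equal proportions and $C'=1$. If $\mu_{1:C}$ minimizes $\mathcal J$ and $\sigma^2=\mathcal J/(DN)$, then

$$\mathcal G\le\frac{D}{D+2}\log(C\log N)+K.$$

For every large $C$ there are data with $N\le C^K$ for which $\mathcal G\ge\frac D{D+2}\log C-K$.

**Proof.** Rescale so that $\sigma=1$, and put $\delta=1/(2C(1+\log N))$. For some cluster $c^*$ and some signed coordinate direction $e$, the positive projections $x_1\ge x_2\ge\dots$ of that cluster's residuals satisfy $\sum_i x_i^2\ge N/(2C)$. Thus $kx_k^2\ge N\delta$ for some $k$. An additional center at $\mu_{c^*}+x_ke$ would therefore reduce $\mathcal J$ by at least $N\delta$.

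Let $w_c$ be the fraction of the data in cluster $c$. Since centers are centroids, reassigning cluster $c$ to another center $\mu_{c'}$ costs $Nw_c\|\mu_c-\mu_{c'}\|^2$ and frees one center. Optimality gives

$$w_c\|\mu_c-\mu_{c'}\|^2\ge\delta\qquad(c\ne c^*,\ c'\ne c).$$

Suppose a ball of radius $\rho\ge1$ contains $n\ge4$ centers. At least $n/4$ of them have $c\ne c^*$ and $w_c\le2/n$, and these are at least $\sqrt{\delta n/2}$ apart. Comparing volumes gives $n\le K(\rho^2/\delta)^{D/(D+2)}$.

Let $d(y)$ be the distance from $y$ to its closest center. Then

$$\frac{p(y)}{f(y)}\le K\sum_{i\ge0}e^{-i/2}\Big(\frac{d(y)^2+i+1}{\delta}\Big)^{\frac D{D+2}}\le K\Big(\frac{1+d(y)^2}{\delta}\Big)^{\frac D{D+2}}.$$

Jensen's inequality and $\mathbb E\,d(y)^2=D$ give the upper bound. The example is in Suppl. A. □

## 3. $k$-means-$C'$ and GMMs with learned proportions

From now on the proportions are learned. Let $\Gamma_D(C')$ be the supremum of $\mathcal L^*-\mathcal F^*$ over all $C\ge C'$ and all data sets in $\mathbb R^D$. Both optima use the same $C$.

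**Theorem 1.** For all $C'\ge1$,

$$K^{-1}C'^{-\frac{D+1}{D-1}}\le\Gamma_D(C')\le K\,C'^{-\frac{D+1}{D-1}}\qquad(D\ge2),$$

$$e^{-KC'}\le\Gamma_1(C')\le K\,e^{-C'/K}.$$

It suffices to treat large $C'$. Indeed, $\Gamma_D$ is non-increasing, and $\Gamma_D(1)\le\Gamma_D(n)+\log n$ for every $n$. This section proves the upper bounds. The lower bounds are in Sec. 5 and Suppl. B.

The proof has three parts. We first remove local crowding of centers. A point can then have many relevant clusters essentially only if they lie on a large, thin shell around it. Finally, if many points have such shells, relocating clusters increases the likelihood.

Fix a large number $M$ and put

$$\theta=M^{-16},\qquad\lambda=\log(1/\theta).$$

Clusters of proportion zero are discarded in this section. Call $\Theta$ *thin* if every cube of the grid of side $\sigma\sqrt\lambda$ contains at most $K_0\lambda^D$ centers. The constant $K_0$ depends only on $D$ and is supplied by the next proof.

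**Proposition 3.** For every GMM with density $p$ there is a thin GMM, with the same variance and no more clusters, whose density satisfies

$$\tilde p(y)\ge(1-2\theta)\,p(y)\qquad\text{for all }y\in\mathbb R^D.$$

**Proof.** Let $\sigma=1$, and put $a=\sqrt{D\lambda}$, $Z=5D^2\lambda$ and $k=\lceil8Z\rceil$. We modify each cube that contains more than $(2k)^D+2D$ centers.

Take the midpoint of such a cube as origin, so that its centers have norm at most $a$. If $w$ is their total proportion, they contribute $w\,\mathcal N(y;0,I)\,\Phi(y)$ to the density, where

$$\Phi(y)=\sum_c\frac{\pi_c}{w}e^{z(y,\mu_c)},\qquad z(y,\mu)=\langle y,\mu\rangle-\tfrac12\|\mu\|^2.$$

By Carathéodory's theorem, we can reweight these centers so that at most $(2k)^D$ remain and all moments of degree less than $2k$ are preserved. Let $\Phi'$ be the resulting sum. Multiply the new proportions by $1-\theta$, and add $2D$ *guard* centers $\pm4\sqrt D\,a\,e_i$, each of proportion $\theta w/(2D)$.

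Suppose $\|y\|\le4Da$. Then $|z(y,\mu_c)|\le Z$. On $[-Z,Z]$, the Taylor polynomial of $e^z$ of degree $k-1$ has error at most $e^Z(eZ/k)^k\le e^{-7Z}$. As a polynomial in $\mu$, it has degree less than $2k$. Hence

$$|\Phi'(y)-\Phi(y)|\le2e^{-7Z}\le\theta e^{-Z}\le\theta\,\Phi(y),$$

and so $(1-\theta)\Phi'(y)\ge(1-2\theta)\Phi(y)$.

Suppose $\|y\|>4Da$. Then some guard $g$ satisfies $z(y,g)\ge4a\|y\|-8Da^2\ge2a\|y\|$. Since $a\|y\|\ge4D^2\lambda\ge\log(2D/\theta)$, this guard alone gives

$$\frac{\theta}{2D}e^{z(y,g)}\ge e^{a\|y\|}\ge\Phi(y).$$

Summing over cubes proves the inequality. The number of clusters has not increased. Guards lie within $4D$ side lengths of the midpoint of their cube, so each cube receives at most $K$ of them. The new GMM is therefore thin. □

Call $\Theta$ *stable* if a full EM step increases $\mathcal L$ by at most $4\theta$. For the next two propositions, let $\Theta$ be thin and stable, and rescale so that $\sigma=1$. Define

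$$m_c=\mathbb E\,r_c(y),\qquad x_c=\mathbb E[r_c(y)y]/m_c,\qquad T(y)=\sum_c r_c(y)\|y-\mu_c\|^2.$$

For a set $W$ of clusters, write $m(W)=\sum_{c\in W}m_c$, and similarly $\pi(W)$.

Put $\tau=\mathbb E\,T/D$. Updating only the proportions, only the centers, or only the variance increases the expected log-joint by, respectively,

$$D_{\rm KL}(m\|\pi),\qquad \tfrac12\sum_c m_c\|x_c-\mu_c\|^2,\qquad \tfrac D2(\tau-1-\log\tau).$$

The EM step increases $\mathcal L$ by at least each of these amounts. Stability thus implies

$$D_{\rm KL}(m\|\pi)\le4\theta,\qquad\sum_c m_c\|x_c-\mu_c\|^2\le8\theta,\qquad\mathbb E\,T\le2D. \tag{4}$$

Put $A=8D+17$ and $u=(4A+24)\log M$. We use the following terms.

- A cluster $c$ is *light* if $\pi_c<M^{-A}\pi_{c'}$ for some $c'$ with $\|\mu_c-\mu_{c'}\|\le2M^8$.
- A data point $y$ is *good* if $T(y)\le M^4$ and the light clusters have total responsibility at most $M^{-12}$ at $y$.
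- A cluster $c$ is *regular* for $y$ if it is not light and $\|y-\mu_c\|\le M^8$.

For good $y$, let $R(y)$ be the distance to the closest regular center. The *shell* $S(y)$ is the set of regular clusters with $\|y-\mu_c\|^2\le R(y)^2+u$.

**Proposition 4.** For good $y$ there are at most $M^A$ regular clusters, $R(y)\le2M^2$, and the clusters outside $S(y)$ have total responsibility at most $3M^{-12}$. Moreover, with $\log^+=\max(\log,0)$,

$$\mathcal G(\Theta)\le\mathbb E\Big[\mathbf 1_{\rm good}\log^+\frac{|S(y)|}{C'}\Big]+KM^{-4}\log M. \tag{5}$$

**Proof.** By thinness, a ball of radius $2M^8$ contains at most $M^{8D+1}$ centers. Charge each light cluster to a cluster $c'$ that witnesses its lightness. This gives $\pi(\text{light})\le M^{8D+1-A}=\theta$. The variational inequality for relative entropy gives

$$m(\text{light})\le D_{\rm KL}(m\|\pi)+\log\big(1+(e-1)\pi(\text{light})\big)\le6\theta.$$

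By Markov's inequality, the points that are not good form a fraction at most $KM^{-4}$ of the data.

For good $y$, the centers farther than $M^8$ have total responsibility at most $T(y)M^{-16}\le M^{-12}$. The regular clusters therefore have responsibility at least $1-2M^{-12}$, and $R(y)^2\le2T(y)\le2M^4$. There are at most $M^A$ of them, and their proportions differ by factors of at most $M^A$. Those outside $S(y)$ thus have total responsibility at most $M^{2A}e^{-u/2}=M^{-12}$. Keeping the $C'$ largest joints in $S(y)$, or all of them if there are fewer, gives

$$\log\frac{p(y)}{f(y)}\le\log^+\frac{|S(y)|}{C'}+4M^{-12}.$$

For arbitrary $y$, at least half of the responsibility lies within distance $\sqrt{2T(y)}$. That ball contains at most $K\lambda^D(1+T(y))^{D/2}$ centers. Keeping only the largest joint gives

$$\log\frac{p(y)}{f(y)}\le K\log M+\tfrac D2\log(1+T(y))\le K\log M+KM^{-4}T(y).$$

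By (4), the points that are not good contribute at most $KM^{-4}\log M$ to $\mathcal G$. □

On the line, a shell lies in two intervals of length at most $\sqrt u$. Thinness then gives an absolute constant $K_1$ with

$$|S(y)|\le K_1\log M\qquad(D=1). \tag{6}$$

In higher dimensions, shells can contain many clusters. The next proposition shows that such shells are rare unless the likelihood can be increased.

**Proposition 5.** Let $D\ge2$, let $s\ge M$ be an integer, and let $B_s$ be the set of good points with $|S(y)|\ge s$. One can construct parameters $\Theta_s$, with the same number of clusters, such that

$$\mathcal L(\Theta_s)>\mathcal L(\Theta)+4\theta\qquad\text{or}\qquad\mathbb P(B_s)\le K\big(s^{-\frac{D+1}{D-1}}+\theta\big).$$

**Proof.** Put $h=s^{-1/(D-1)}$. We write $\Lambda$ for a factor $(\log M)^K$, which may change from line to line.

A shell of radius $R$ and thickness at most $\sqrt u$ meets at most $\Lambda(1+R)^{D-1}$ grid cubes. For $y\in B_s$, thinness therefore gives

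$$R(y)\ge\frac1{\Lambda h}\ge2M^{1/D}. \tag{7}$$

*Step 1: cells.* For each integer $j$, partition the points of $B_s$ with $2^j\le R(y)<2^{j+1}$ by a grid of cubes of diameter $2^{j-1}$. Call the non-empty parts *cells*. A cell $Q$ has *scale* $R_Q=2^j$. At most $K\log M$ scales occur.

For each cell choose a point $y_Q\in Q$ and a set $S_Q\subseteq S(y_Q)$ of size $s$. For every $y\in Q$, the centers of $S(y)$ lie within $3R_Q$ of $y$. This has two consequences:

1. A cluster belongs to at most $K$ sets $S_Q$ of each scale.
2. A set $S_Q$ meets at most $K\log M$ sets $S_{Q'}$ with $R_{Q'}\ge R_Q$, because meeting forces $\|y_Q-y_{Q'}\|\le6R_{Q'}$.

By (7), the thickness of the shell $S(y_Q)$, divided by $R_Q$, is at most

$$u/R_Q^2\le\Lambda h^2\le h/\log M. \tag{8}$$

*Step 2: pairs that are cheap to merge.* We choose clusters $a_Q,b_Q\in S_Q$, all distinct within and across cells, such that the costs $\kappa_Q=m_{b_Q}\|\mu_{a_Q}-\mu_{b_Q}\|^2$ satisfy

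$$\sum_Q\frac{\kappa_Q}{R_Q^2}\le K\frac{h^2}{s}=Ks^{-\frac{D+1}{D-1}}. \tag{9}$$

We use a pigeonhole bound. Suppose the centers of a set $W$ are partitioned into at most $|W|/2$ parts of diameter at most $d$. Then at least $|W|/2$ of them share their part with another. Hence some distinct $a,b\in W$ satisfy

$$m_b\|\mu_a-\mu_b\|^2\le2m(W)d^2/|W|. \tag{10}$$

Process the cells in order of decreasing scale. When $Q$ is reached, at most $K\log M$ members of $S_Q$ have been used. Call a member of $S_Q$ *private* if it lies in no $S_{Q'}$ with $R_{Q'}\ge4R_Q$. A cluster is private at no more than two scales, and hence for at most $K$ cells.

Suppose first that $S_Q$ has at least $s/2$ private members. Let $W$ consist of the unused ones, so that $|W|\ge s/4$. By (8), the shell can be covered by $s/8$ sets of diameter $KhR_Q$. Then (10) gives a pair with

$$\kappa_Q/R_Q^2\le K\,m(W)\,h^2/s.$$

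The masses $m(W)$ of all these cells sum to at most $K$, so these cells satisfy (9).

Otherwise, some $Q'$ with $R_{Q'}\ge4R_Q$ shares with $Q$ a set $W\subseteq S_Q\cap S_{Q'}$ of at least $s/(K\log M)$ unused clusters. We have $\|y_Q-y_{Q'}\|\ge R_{Q'}-3R_Q\ge R_Q$. On $W$, the squared distances to $y_Q$ and to $y_{Q'}$ each vary by at most $u$. Subtracting them shows that the coordinate along the axis through $y_Q$ and $y_{Q'}$ varies by at most $u/R_Q$.

The cosine of the angle between $\mu_c-y_Q$ and this axis therefore varies by at most $2u/R_Q^2$ on $W$. Since $\arccos$ is $\frac12$-Hölder, the angle varies by at most $K\sqrt u/R_Q\le\Lambda h$. Put $h'=h/\log M$. By (8), the centers of $W$ can be covered by

$$K(1+\Lambda h/h')\,h'^{-(D-2)}\le\Lambda s^{\frac{D-2}{D-1}}\le|W|/2$$

sets of diameter $Kh'R_Q$. Now (10) gives a pair with

$$\kappa_Q/R_Q^2\le K\,m(S_Q)\,h^2/(s\log M).$$

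Since $\sum_Qm(S_Q)\le K\log M$, this completes the proof of (9).

*Step 3: relocation.* Call a cell *selected* if $\mathbb P(Q)R_Q^2\ge600\,\kappa_Q$. For every selected cell, transfer the proportion $(1-\theta)\pi_{b_Q}$ to $a_Q$, and move $b_Q$ to $y_Q$ with its remaining proportion $\theta\pi_{b_Q}$. This defines $\Theta_s$, with density $\tilde p$.

Put $v_{b_Q}=\mu_{a_Q}-\mu_{b_Q}$ for selected $Q$, and $v_c=0$ for all other clusters. In terms of the original parameters, define

$$U(y)=\sum_c r_c(y)\langle y-\mu_c,v_c\rangle,\qquad V(y)=\sum_c r_c(y)\|v_c\|^2.$$

Let $\kappa$ be the sum of $\kappa_Q$ over the selected cells. Then $\mathbb E\,V=\kappa$, and by (4),

$$\mathbb E\,U=\sum_c m_c\langle x_c-\mu_c,v_c\rangle\ge-4\theta-\kappa/2.$$

We have $\tilde p(y)\ge(1-\theta)\sum_c\pi_c\mathcal N(y;\mu_c+v_c,I)$. Jensen's inequality therefore gives, for every $y$,

$$\log\frac{\tilde p(y)}{p(y)}\ge-2\theta+U(y)-\tfrac12V(y). \tag{11}$$

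Now let $y$ lie in a selected cell $Q$. The cluster $b_Q$ is not light, and it lies within $2M^8$ of every regular center of $y$. Also $\|y-y_Q\|\le R_Q/2$. Hence

$$(2\pi)^{D/2}p(y)\le2M^{2A}\pi_{b_Q}e^{-R_Q^2/2},\qquad(2\pi)^{D/2}\tilde p(y)\ge\theta\pi_{b_Q}e^{-R_Q^2/8}.$$

By (7), this gives $\log(\tilde p(y)/p(y))\ge R_Q^2/4$.

To combine this gain with (11), we bound $U(y)$. Apply Cauchy–Schwarz separately inside and outside $S(y)$, using $\|v_c\|\le12M^2$:

$$U(y)\le3R_Q\sqrt{V(y)}+12M^2\sqrt{3M^{-12}T(y)}\le R_Q^2/8+36V(y).$$

Thus, in a selected cell,

$$\log\frac{\tilde p(y)}{p(y)}\ge U(y)-36V(y)+R_Q^2/8. \tag{12}$$

Use (12) on the selected cells and (11) elsewhere, and average:

$$\mathcal L(\Theta_s)-\mathcal L(\Theta)\ge-6\theta-37\kappa+\frac18\sum_{Q\text{ selected}}\mathbb P(Q)R_Q^2\ge-6\theta+\frac1{16}\sum_{Q\text{ selected}}\mathbb P(Q)R_Q^2.$$

If the left side is at most $4\theta$, the selected cells contain a fraction at most $160\theta$ of the data. The other cells contain a fraction at most $600\sum_Q\kappa_Q/R_Q^2$, which is bounded by (9). □

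We now set $M=C'$ for $D\ge2$, and $M=e^{C'/K_1}$ for $D=1$. The three propositions combine into a local search.

> **Algorithm 1: Preparing a GMM for truncation.**
>
> **repeat**
> 1. Make $\Theta$ thin, using Prop. 3.
> 2. If a full EM step increases $\mathcal L$ by more than $4\theta$, take it.
> 3. Otherwise, if $D\ge2$ and some $\Theta_s$ with $M\le s\le C$ increases $\mathcal L$ by more than $4\theta$, replace $\Theta$ by it.
>
> **until** neither 2 nor 3 applies.

Write $\varepsilon_D(C')=KC'^{-(D+1)/(D-1)}$ for $D\ge2$, and $\varepsilon_1(C')=Ke^{-C'/K}$.

**Proposition 6.** Let $C'$ be large. From any $\Theta_0$, Alg. 1 stops after at most $1+(\mathcal L^*-\mathcal L(\Theta_0))/\theta$ rounds. Its output $\Theta$ has at most $C$ clusters and satisfies

$$\mathcal G(\Theta)\le\varepsilon_D(C'),\qquad\mathcal F(\Theta)\ge\mathcal L(\Theta_0)-\varepsilon_D(C').$$

**Proof.** Thinning decreases $\mathcal L$ by at most $3\theta$. Every round but the last therefore gains more than $\theta$. This bounds the number of rounds and gives $\mathcal L(\Theta)\ge\mathcal L(\Theta_0)-3\theta$.

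The output is thin and stable, so (5) applies. For $D=1$, the first term of (5) vanishes by (6). For $D\ge2$, Prop. 5 bounds it by

$$\sum_{s=M}^{\min(C,M^A)}\frac{\mathbb P(B_s)}{s}\le KM^{-\frac{D+1}{D-1}}+K\theta\log M.$$

The terms $M^{-4}\log M$, $\theta\log M$ and $3\theta$ are all $O(M^{-3})$. They are absorbed in $\varepsilon_D(C')$, since $(D+1)/(D-1)\le3$ for $D\ge2$. □

Starting from a maximizer of $\mathcal L$ proves the upper bounds of Theorem 1.

## 4. Applications of the Rates

Lücke and Forster (2019, Prop. 4) express the converged free energy through entropies and obtain a lower bound on the likelihood. Theorem 1 supplies the corresponding upper bound. Let $\mathcal H$ denote entropy.

**Corollary 1.** Let $\Theta$ maximize $\mathcal F$, with truncated responsibilities $q(y)$. Then

$$0\le\mathcal L^*-\Big(-\mathcal H(\pi)-\frac D2\log(2\pi e\sigma^2)+\mathbb E\,\mathcal H(q(y))\Big)\le\varepsilon_D(C').$$

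Both $\mathcal G(\Theta)$ and $\mathcal L^*-\mathcal L(\Theta)$ are also at most $\varepsilon_D(C')$.

**Proof.** Inserting (3) into the equality case of (2) shows that the bracket equals $\mathcal F^*$. The last two quantities are non-negative and sum to $\mathcal L^*-\mathcal F^*$. □

An optimal truncated solution is thus nearly a maximum likelihood solution, and its truncated posteriors are nearly exact on average.

Theorem 1 also determines how to choose $C'$. To guarantee accuracy $\epsilon$ on all data sets, the necessary and sufficient order of $C'$ is $\log(1/\epsilon)$ on the line and $\epsilon^{-(D-1)/(D+1)}$ for $D\ge2$. In the plane this is $\epsilon^{-1/3}$. The choice does not depend on $C$ or $N$.

## 5. Verification of Sharpness

The rate for $D\ge2$ is attained by well separated clusters on a sphere, together with a small mass at the center of the sphere. This mass is too small to attract a cluster or to break the tie between the clusters.

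**Proposition 7.** For $D\ge2$, large $C'$ and $C=2C'$, there is a data set on which every maximizer of $\mathcal F$ has $\mathcal G\ge K^{-1}C'^{-(D+1)/(D-1)}$.

**Proof.** Put $\ell=\log C$ and $\Delta=B\sqrt\ell$, where the constant $B\ge1$ is fixed below. Choose points $a_1,\dots,a_C$, at least $\Delta$ apart, on the sphere of radius $R=K_2\Delta C^{1/(D-1)}$ about the origin. This is possible for a constant $K_2\ge1$ depending only on $D$. Choose a rational $\alpha$ with

$$\ell/16\le\alpha CR^2\le\ell/8. \tag{13}$$

Place a fraction $\alpha$ of the data at the origin. Distribute the rest equally over the $C$ pairs $a_j\pm\sqrt D\,e_1$. Note that $\alpha C\to0$ as $C\to\infty$. Let $\Theta$ maximize $\mathcal F$.

*Step 1: the variance is bounded.* The centers $a_j$ with equal proportions and any variance $\varsigma^2$ give

$$\mathcal F^*\ge-\ell-\frac D2\log(2\pi\varsigma^2)-\frac{(1-\alpha)D+\alpha R^2}{2\varsigma^2}. \tag{14}$$

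In particular, $\mathcal F^*\ge-\ell-K$. Conversely, Jensen's inequality and a packing bound give

$$e^{\mathcal F^*}\le\sup_\mu\mathbb E\,\mathcal N(y;\mu,\sigma^2I)\le\frac KC\Big(\frac1\sigma+\frac1\Delta\Big)^D.$$

These constants do not depend on $B$. For large $C$ it follows that $\sigma\le\sigma_1$, where $\sigma_1\ge1$ depends only on $D$. Fix $B=100\sigma_1$ and put $t=1/(2\sigma^2)$. Then $t\Delta^2\ge5000\ell$ and $\Delta^2\ge10^4\ell$.

*Step 2: each pair has its own center.* In this step we omit the common factor $(2\pi\sigma^2)^{-D/2}$, so that all densities are at most one. Let *group* $j$ consist of the centers within $\Delta/3$ of $a_j$, and let $w_j$ be its total proportion. At either point of pair $j$, all other centers together contribute at most $e^{-t\Delta^2/16}$.

Call the pair *poor* if its own group contributes at most $e^{-t\Delta^2/32}$ at one of its two points. The mean log-density of a poor pair is at most $1-t\Delta^2/64$. For any other pair it is at most $\log w_j+C^{-100}$. If the group of such a pair is a single center, this bound improves by $tD$.

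Let $n$ be the number of poor pairs. Every pair with an empty group is poor, so at most $n$ groups have several centers. Using $\log w_j\le Cw_j-1-\ell$, the mean log-densities of the pairs sum to at most

$$-C\ell-CtD+C^{-99}-n\big(t\Delta^2/64-2-\ell-2tD\big).$$

The last bracket is at least $t\Delta^2/100$, and the log-density at the origin is at most zero. Comparison with (14) for $\varsigma=\sigma$ gives

$$(1-\alpha)\,n\,\frac{t\Delta^2}{100}\le C\alpha\ell+t\alpha CR^2+C^{-99}\le2\ell+t\ell\le\frac{t\Delta^2}{2000}.$$

Hence $n=0$. Every group consists of one center $\mu_j$, whose full and truncated responsibilities on pair $j$ are at least $1-C^{-100}$.

*Step 3: the tie at the origin persists.* Write $q_j=q_j(0)$. Since $R\le C^2$, equations (3) give $t\le1$ and, uniformly in $j$,

$$\pi_j=\frac{1+o(1)}{C},\qquad\mu_j=(1-\eta_j)a_j+O(C^{-90}),$$

where

$$\eta_j=\frac{\alpha q_j}{(1-\alpha)/C+\alpha q_j}\le2\alpha Cq_j.$$

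Up to a common factor, the joints at the origin are therefore $(1+o(1))e^{z_j}$, with

$$0\le z_j\le2\eta_jR^2\le\ell q_j/2$$

by (13). From $q_j\le1$ we get $e^{z_j}\le\sqrt C$, and hence $q_j\le2\sqrt C/C'$. Substituting this back gives $z_j=o(1)$.

All $2C'$ joints at the origin thus agree up to a factor $1+o(1)$. Consequently $\mathcal G\ge\alpha(\log2-o(1))$. By (13), $\alpha\ge K^{-1}C^{-1-2/(D-1)}$. □

Since $\mathcal L^*-\mathcal F^*\ge\mathcal G(\Theta)$ at a maximizer of $\mathcal F$, this proves the lower bound of Theorem 1 for $D\ge2$.

## 6. Conclusion

With learned proportions, the variational link between $k$-means-$C'$ and GMMs needs no cluster separation. Its worst-case error has exact order $C'^{-(D+1)/(D-1)}$ for $D\ge2$ and is exponentially small on the line. With equal proportions, no bound independent of $C$ is possible.

The guarantees concern maximizers of the free energy and outputs of Alg. 1. They are not claimed for every fixed point of truncated EM, and Alg. 1 uses full E-steps. We have not optimized the dependence of the constants on $D$.

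# Supplement

## A. The example for Proposition 2

The example uses the allocation of centers familiar from high-resolution quantization (Zador, 1982).

Put $\eta=1/\lceil\log C\rceil$. Distribute a fraction $1-\eta$ of the data uniformly on a grid in a unit cube. Distribute the rest uniformly on a grid in a cube of side $C^{1/D}\eta^{-1/2}$. Each grid has $C^2$ points per coordinate, so $N=C^{2D}/\eta$ suffices. Place the cubes so far apart that no optimal cluster meets both.

By covering and counting, the optimal mean squared error of $k\le C$ centers on such a grid of side $b$ is within a factor $K$ of $b^2k^{-2/D}$. The large cube therefore forces $\sigma^2\ge1/K$.

Let $k$ be the number of optimal centers in the unit cube, and put $n=\lfloor C^{D/(D+2)}\rfloor$. We claim that $k\ge n/K$, and may assume $k\le C/2$.

At least $C/4$ clusters of the large cube each contain a fraction at most $4\eta/C$ of the data. Divide that cube into at most $C/8$ subcubes of diameter at most $K\eta^{-1/2}$. Among these clusters we find $n$ disjoint pairs whose centers share a subcube. Merging the pairs increases $\mathcal J/N$ by at most $Kn/C$. The freed centers achieve error at most $Kn^{-2/D}$ on the unit cube. Optimality gives

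$$k^{-2/D}\le K(n^{-2/D}+n/C)\le Kn^{-2/D},$$

which proves the claim.

Every data point of the unit cube has $p(y)/f(y)\ge ke^{-D/(2\sigma^2)}$. Hence

$$\mathcal G\ge(1-\eta)(\log k-K)\ge\frac D{D+2}\log C-K.\qquad\square$$

## B. The lower bound on the line

Let $C=C'+1$ be large. We first replace the data by the density

$$p_0(y)=\frac1C\sum_{j=0}^{C-1}\mathcal N(y;j/\sqrt C,1).$$

We claim that, for a large absolute constant $B$, every $\Theta$ satisfies $\|p_0-f\|_1>\delta$, where $\delta=e^{-BC}$.

Suppose not. Since $f\le p$, we have $\|p-f\|_1=1-\int f\le\delta$, and so $\|p-p_0\|_1\le2\delta$.

Consider the frequencies $t_k=2\pi k/\sqrt C$. The Fourier transform $\hat p_0(t_k)$ equals $1$ for $k=0$, vanishes for $0<|k|<C$, and equals $e^{-2\pi^2C}$ for $|k|=C$. Put

$$\psi(t)=e^{\sigma^2t^2/2}\hat p(t)=\sum_c\pi_ce^{it\mu_c}.$$

Any matrix $(\psi(t_j-t_k))_{j,k}$ has rank at most the number of clusters. We distinguish three cases.

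*Case $\sigma\ge2$.* Here $|\hat p(t_C)|\le e^{-8\pi^2C}$, which contradicts $|\hat p(t_C)-\hat p_0(t_C)|\le2\delta$.

*Case $\sigma\le1/2$.* Take $0\le j,k\le C$. Up to entrywise errors of at most $2\delta e^{8\pi^2C}$, the matrix is the identity plus two corner entries $e^{-2\pi^2C(1-\sigma^2)}\le1/2$. It is strictly diagonally dominant and so has rank $C+1$, a contradiction.

*Case $1/2<\sigma<2$.* Since $p(y)-f(y)=\min_cp(c,y)$, some cluster $c$ and some $y_0\in[0,1]$ satisfy $p(c,y_0)\le\delta$.

If $|\mu_c|\le20\sqrt C$, this gives $\pi_c\le\delta e^{KC}$. Otherwise at least half of the mass of this cluster lies in $\{|y|>20\sqrt C\}$, and comparison with $p_0$ gives $\pi_c/2\le2\delta+2e^{-180C}$. In both situations $\pi_c\le e^{-100C}$ if $B$ is large.

Delete this cluster and take $0\le j,k<C$. The resulting matrix has rank at most $C-1$, but its entries are within $(2\delta+\pi_c)e^{8\pi^2C}<1/C$ of those of the identity. This contradiction proves the claim.

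Since $\int f\le1$, the inequality $-\log x\ge2(1-\sqrt x)$ and Cauchy–Schwarz now give, for every $\Theta$,

$$\int p_0\log\frac{p_0}{f}\ge\int(\sqrt{p_0}-\sqrt f)^2\ge\frac14\|p_0-f\|_1^2\ge\frac{\delta^2}4. \tag{15}$$

It remains to pass to finite data. Choose data sets whose empirical distributions have quadratic Wasserstein distance $w\to0$ from $p_0$. The function $\log p_0$ is continuous and has quadratic growth, so $\liminf\mathcal L^*\ge\int p_0\log p_0$.

At a maximizer of $\mathcal F$, equations (2) and (3) give

$$\mathcal F^*=-\mathbb E\,D_{\rm KL}(q(y)\|\pi)-\tfrac12\log(2\pi e\sigma^2).$$

Here $\sigma$ stays bounded away from zero as $w\to0$, because $p_0$ has positive $C$-point quantization error.

Couple a data point $y$ with $y'\sim p_0$ at root mean square distance $w$. Apply (2) at $y'$ with the distribution $q(y)$, the same proportions and centers, and the variance $(\sigma+w)^2$. Minkowski's inequality gives

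$$\sup_\Theta\int p_0\log f\ge\mathcal F^*-\log(1+w/\sigma).$$

Together with (15), this yields $\Gamma_1(C')\ge\delta^2/4\ge e^{-KC'}$ and completes the proof of Theorem 1. □
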